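# Causal Rate Distortion Function and the Price of Fixing the Sensor A Priori

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian filter whose sensor is fixed before the source is known is compared with the causal rate distortion function (RDF). The comparison is made in Lagrangian form, in the worst case over all finite horizon sources. For squared error, a factor $p$ in distortion and a factor $q$ in rate are achievable if and only if $1/p+1/q\le1$. White Gaussian noise attains this region, and no causal sensor with memory does better. For powers of a metric, finite factors exist if and only if the distortion is equivalent to a squared Hilbert distance. Among $N$-point metrics, the worst factor is of order $\sqrt{\log N}$. Exact constants are also obtained for memoryless sensors under metrics of negative type, and for squared error smoothing.

## 1. Introduction

Filtering theory and causal rate distortion theory both reconstruct a process in real time, but they treat the sensor differently. In filtering the observation model is given, and the same model, a signal in white Gaussian noise, is commonly used whatever the law of the signal. In causal rate distortion theory the sensor is the outcome of an optimization, and it changes with the source. Stavrou and Charalambous [18] place these two cascades side by side and propose the second as a method of filter design.

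In this paper, the cost of the first convention is studied. *If one sensor must serve every source, how close can its Bayesian filter come to the causal RDF, and which sensor should be used?*

The causal RDF and its link to filtering go back to Gorbunov and Pinsker [9] and Bucy [4]. For Gauss–Markov sources it is realized by a Kalman filter and a linear sensor computed from the source model [19]. The guarantees known for source-independent channels are additive. Under squared error, white noise loses at most half a bit per sample against Shannon's RDF [20, 22]; see [5, 21] for causal realizations with Gaussian sources. Such bounds say little when the rate per sample is small, as it is for slowly varying signals. Indeed, Østergaard and Zamir [16] show that at equal distortion the multiplicative loss of white noise is unbounded. Minimax filtering [15] concerns a different question, in which the sensor is given and the filter does not know the source.

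The main results are as follows. The *price*, defined in Section 2, is the best uniform bound on the ratio between the Lagrangian cost of a fixed sensor and that of the causal RDF.

1) For squared error, the region of achievable factors is $1/p+1/q\le1$. The price is exactly $2$, and white noise is optimal among all causal sensors (Theorem 5.1).

2) For powers of a metric, the price is finite precisely when the distortion is within constant factors of a squared Hilbert distance. For a squared norm in finite dimension, it is asymptotic to the Banach–Mazur distance from Euclidean space. Its maximum over $N$-point metrics is of order $\sqrt{\log N}$ (Theorem 5.2).

3) For a metric distortion and memoryless sensors, the price is at least $(3+\sqrt5)/2$. Equality holds precisely for metrics of negative type, such as Hamming distortion and absolute error (Theorem 5.3).

4) For squared error, if the filter is replaced by a smoother, the price drops to exactly $e/(e-1)$ (Theorem 6.1).

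The direct half of 1) follows quickly from the relations between information and estimation in [6, 10]. The main step is a converse for arbitrary causal sensors. Its use of Poincaré inequalities is similar in spirit to the theory of sketching [2]. The worst case is taken over all sources, including nonstationary ones with long memory, and no converse is claimed for restricted classes of sources.

The cascade under study is

$$X^n\ \longrightarrow\ \boxed{\text{sensor, independent of the source law}}\ \xrightarrow{\ Z^n\ }\ \boxed{\text{Bayesian filter}}\ \longrightarrow\ Y^n .$$

Section 2 formulates the problem. Section 3 constructs sensors, and Section 4 derives necessary conditions. Section 5 combines the two, and Section 6 treats smoothing.

## 2. Problem Formulation

The source and reconstruction alphabet is a complete separable metric space $(\mathcal X,d)$ with at least two points. The distortion is $\rho=d^\alpha$ with $\alpha\ge1$. Smaller powers are covered too, since they are again metrics. Every $\mathcal X$-valued random variable is assumed to satisfy $E\rho(X,x_0)<\infty$ for some $x_0$. A *source* is a law $\mu$ of $X^n=(X_1,\dots,X_n)$. Logarithms are natural, and $\mathbb D$ denotes relative entropy.

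The Bayes risk of $X$ given $T$ is
$$\delta(X|T)\triangleq E\inf_{y\in\mathcal X}E[\rho(X,y)\,|\,T],$$
and $\delta(X)$ is the risk without observation. Further conditioning does not increase $\delta$. Define
$$\Delta(x,x')\triangleq\inf_y\tfrac12\big(\rho(x,y)+\rho(x',y)\big).$$
Then $2^{-\alpha}\rho\le\Delta\le\rho/2$. Moreover $\Delta=2^{-\alpha}\rho$ if $\alpha=1$ or if $\mathcal X$ is a normed space. If $X$ takes the values $x,x'$ with probabilities $(1\pm t)/2$, then
$$\delta(X)\ge(1-|t|)\,\Delta(x,x').\tag{2.1}$$

### 2.1. A Priori Sensors

**Definition 2.1.** A *sensor* is a causal kernel $W=\otimes_{i=1}^nW_i(dz_i|z^{i-1},x^i)$ with outputs in arbitrary Polish spaces. Its information and its filtering distortion on a source $\mu$ are
$$I_W(\mu)\triangleq I(X^n;Z^n),\qquad D_W(\mu)\triangleq\sum_{i=1}^n\delta(X_i|Z^i).$$
The causal RDF $R^c_\mu(D)$ is the infimum of $I(X^n;Y^n)$ over causal kernels with outputs in $\mathcal X^n$ and $\sum_iE\rho(X_i,Y_i)\le D$. Shannon's RDF $R_\mu(D)\le R^c_\mu(D)$ is the same infimum over all kernels.

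**Definition 2.2.** A pair $(p,q)\in(1,\infty)^2$ is *achievable* if for every $n$ and every $\lambda>0$ there is a sensor $W$ such that
$$I_W(\mu)+\lambda D_W(\mu)\le q\,R^c_\mu(D)+p\,\lambda D\qquad\text{for all sources }\mu\text{ and all }D\ge0.\tag{2.2}$$
It is *achievable without memory* if one can take $W_i=w(dz_i|x_i)$, with $w$ depending only on $\lambda$. The *price* is
$$C\triangleq\inf\{c:(c,c)\text{ is achievable}\},$$
and $C_0\ge C$ is the corresponding price without memory.

If $W$ were allowed to depend on $\mu$, the infimum of the left side of (2.2) would be $\inf_D\{R^c_\mu(D)+\lambda D\}$. This is the Lagrangian minimized in [18]. Thus $C$ measures only the effect of fixing the sensor in advance.

### 2.2. Kernels of Negative Type

A function $k$ on $\mathcal X^2$ is of *negative type* if $k(x,x')=\|\phi(x)-\phi(x')\|^2$ for a map $\phi$ into a Hilbert space. By Schoenberg's criterion [17], these functions form a convex cone that is closed under pointwise limits.

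**Definition 2.3.** For $f=\rho$ or $f=\Delta$, let $K(f)\in[1,\infty]$ be the infimum of the $K$ such that $f\le k\le Kf$ for some $k$ of negative type.

By Tychonoff's theorem, a finite infimum is attained, and $K(f)$ is the supremum of its values on finite subsets of $\mathcal X$. The bounds on $\Delta$ give $K(\Delta)\ge2^{1-\alpha}K(\rho)$. If $\alpha=1$ or $\mathcal X$ is normed, then $K(\Delta)=K(\rho)$.

## 3. Existence of A Priori Sensors

In this section memoryless sensors are constructed. All of them satisfy (2.2) even with $R_\mu$ in place of $R^c_\mu$.

### 3.1. Reduction to One Step

**Lemma 3.1.** *Suppose that for every pair $(X,Y)$, with $Z$ drawn from $w(\cdot|X)$,*
$$I(X;Z)+\lambda\delta(X|Z)\le qI(Y;Z)+p\lambda E\rho(X,Y).\tag{3.1}$$
*Then for every $(X^n,Y^n)$, with $Z^n$ drawn from $\otimes_iw(\cdot|X_i)$,*
$$I(X^n;Z^n)+\lambda\sum_i\delta(X_i|Z^i)\le qI(Y^n;Z^n)+p\lambda\sum_iE\rho(X_i,Y_i).$$
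*In particular, (2.2) holds.*

*Proof.* Apply (3.1) to the law of $(X_i,Y_i)$ given $Z^{i-1}$, average, and sum over $i$. The chain rule gives
$$\sum_iI(X_i;Z_i|Z^{i-1})=I(X^n;Z^n),\qquad\sum_iI(Y_i;Z_i|Z^{i-1})\le I(Y^n;Z^n).$$
The last claim follows from $I(Y^n;Z^n)\le I(Y^n;X^n)$. ∎

### 3.2. White Noise Sensors

Let $\phi:\mathcal X\to\ell_2$ satisfy $\rho(x,x')\le\|\phi(x)-\phi(x')\|^2\le K\rho(x,x')$. The *white noise sensor* of gain $\gamma$ is
$$Z_\gamma=\sqrt{2\gamma}\,\phi(X)+\zeta,$$
where $\zeta$ is a sequence of independent standard normal variables. Put $v(X|T)\triangleq E\|\phi(X)-E[\phi(X)|T]\|^2$. If $\zeta$ is independent of $(X,T)$, the I-MMSE formula [10, Theorem 2] states that
$$I(X;Z_\gamma|T)=\int_0^\gamma v(X|Z_s,T)\,ds.\tag{3.2}$$
It extends from finite dimension to $\ell_2$ by keeping $m$ coordinates and letting $m\to\infty$. The left sides increase to their limit, while the integrands converge by martingale convergence and are bounded by $v(X)$.

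For a pair $(X,Y)$, write $D=E\rho(X,Y)$, $v=v(X)$ and $v_1=v-v(X|Y)$. Thus $v_1$ is the variance of $E[\phi(X)|Y]$, and
$$v\le v_1+KD.\tag{3.3}$$

**Lemma 3.2.** *Suppose that for some $c>0$ every pair $(X,Y)$ satisfies*
$$cv+\delta(X)\le qc\,v_1+pD.\tag{3.4}$$
*Then the white noise sensor of gain $\gamma=c\lambda$ satisfies (3.1).*

*Proof.* Apply (3.4) conditionally on $Z_s$, average, integrate over $s\in[0,\gamma]$, and divide by $c$. By (3.2), the terms $v$ and $v_1$ integrate to $I(X;Z_\gamma)$ and $I(X;Z_\gamma)-I(X;Z_\gamma|Y)=I(Y;Z_\gamma)$. Finally $\delta(X|Z_s)\ge\delta(X|Z_\gamma)$, because $Z_s$ is a degraded version of $Z_\gamma$. ∎

**Theorem 3.3.** *White noise sensors achieve the following pairs without memory.*

1) *If $\mathcal X$ is a Hilbert space and $\alpha=2$, all pairs with $1/p+1/q\le1$.*

2) *If $K(\rho)<\infty$, all pairs with $K(\rho)/p+1/\sqrt q\le1$.*

3) *If $\mathcal X$ is a finite dimensional normed space at Banach–Mazur distance $\kappa$ from Euclidean space and $\alpha=2$, the pair $p=q=\kappa+2\sqrt\kappa+4$.*

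*Proof.* In each case we verify (3.4).

1) Take $\phi$ to be the identity and $c=1/(q-1)$. Then $\delta(X)=v$, and (3.3) gives $cv+\delta(X)\le(c+1)(v_1+D)$. Here $c+1=qc\le p$.

2) Take $K=K(\rho)$ and $c=1/(\sqrt q-1)$. Then $qc=(c+1)^2/c$ and $p\ge K(c+1)$. Let $u$ be the variance of $\phi(Y)$, and let $h=\|E\phi(X)-E\phi(Y)\|^2$. For an independent copy $Y'$ of $Y$,
$$\delta(X)\le E\rho(X,Y')\le v+u+h.$$
By the Cauchy–Schwarz inequality,
$$KD\ge E\|\phi(X)-\phi(Y)\|^2\ge v+u+h-2\sqrt{uv_1}.$$
Hence the right side of (3.4) exceeds the left side by at least
$$\frac{(c+1)^2}{c}v_1+cu-2(c+1)\sqrt{uv_1}\ge0.$$

3) Take $\phi$ linear with $K=\kappa^2$, and $c=1/\kappa$. In the norm of $L^2(\mathcal X)$ one has $\|X-E[X|Y]\|\le2\sqrt D$ and $\|E[X|Y]-EX\|\le\sqrt{v_1}$. Therefore
$$\delta(X)\le(\sqrt{v_1}+2\sqrt D)^2\le(1+2/\sqrt\kappa)\,v_1+(4+2\sqrt\kappa)D.$$
Adding $cv\le cv_1+\kappa D$ gives (3.4). ∎

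### 3.3. Finite Metric Spaces

For some $N$-point metrics, Theorem 3.3 gives only a price of order $\log N$. A sensor that reports a random point of a ball of random radius does better. Its analysis uses a telescoping of ball volumes, as in [7].

**Theorem 3.4.** *If $\mathcal X$ has $N$ points and $\alpha=1$, then for every $c>0$ the pair*
$$p=801+c(7+\log N),\qquad q=1+400/c$$
*is achievable without memory.*

*Proof.* Let $\xi$ have density $f(t)=3t^2(1+t)^{-4}$ on $(0,\infty)$. Then $E\xi^{-1}=1/2$, $E\xi^{-2}=1$ and $P(\xi>24)<1/8$. For $r>0$, let $w_{r,x}$ be the law of a uniform point $T_r$ of the closed ball $\mathcal B(x,r\xi)$. The value of $\xi$ is not reported. With $H$ the diameter of $\mathcal X$, and $T_r$ drawn from $w_{r,X}$, put
$$\mathcal I(\cdot)\triangleq\int_0^HI(\,\cdot\,;T_r)\,dr.$$

*Step 1: $\mathcal I(X)\le\mathcal I(Y)+(7+\log N)D$.* Let $h=d(x,y)>0$. For every $\tau>0$,
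$$\mathcal B(x,\tau)\subset\mathcal B(y,\tau+h)\subset\mathcal B(x,\tau+2h).$$
Match radius $\tau$ at $x$ with radius $\tau+h$ at $y$. The log-sum inequality then gives
$$\mathbb D(w_{r,x}\|w_{r,y})\le\psi(h/r)+E\log\frac{|\mathcal B(x,r\xi+2h)|}{|\mathcal B(x,r\xi)|},\qquad\psi(s)\triangleq E\log\frac{f(\xi)}{f(\xi+s)}.$$
Since $E(\log f)'(\xi)=0$ and $-(\log f)''(t)\le2/t^2$, Taylor's formula gives $\psi(s)\le s^2$. Also $\psi(s)\le4\log(1+s)$. Hence
$$\int_0^H\psi(h/r)\,dr\le h\int_0^\infty\min\{s^2,4\log(1+s)\}\,s^{-2}ds\le(1+8\log2)h<7h.$$
The function $\log|\mathcal B(x,\cdot)|$ is nondecreasing with values in $[0,\log N]$. So the second term integrates over $r$ to at most $E\xi^{-1}\cdot2h\log N=h\log N$. The claim follows from $I(X;T_r|Y)\le E\,\mathbb D(w_{r,X}\|w_{r,Y})$.

*Step 2: $\delta(X)\le400\,\mathcal I(Y)+801D$.* Fix $r$, and call $y$ good if $P(d(X,y)>r\,|\,Y=y)\le1/8$. Then $Y$ fails to be good with probability at most $8P(d(X,Y)>r)$.

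Given $Y=y$ with $y$ good, $T_r$ lies in $\mathcal B(y,25r)$ with probability at least $3/4$. Thus two good points more than $50r$ apart give conditional laws of $T_r$ at total variation distance at least $1/2$. Let $Y'$ be an independent copy of $Y$. Pinsker's inequality and the triangle inequality give
$$I(Y;T_r)\ge\tfrac12E\,\mathrm{TV}(P_{T_r|Y},P_{T_r|Y'})^2\ge\tfrac18\big[P(d(Y,Y')>50r)-16P(d(X,Y)>r)\big].$$
Integration over $r$ yields $Ed(Y,Y')\le400\,\mathcal I(Y)+800D$. Moreover $\delta(X)\le D+Ed(Y,Y')$.

*Step 3: the sensor.* Steps 1 and 2 give
$$c\,\mathcal I(X)+\delta(X)\le qc\,\mathcal I(Y)+pD.$$
Choose an integer $m\ge c\lambda H$. Consider the kernel that, with probability $c\lambda H/m$, reports $(r,T_r)$ for $r$ uniform on $[0,H]$, and otherwise reports a blank. It carries information $(c\lambda/m)\mathcal I(\cdot)$, so it satisfies (3.1) with multiplier $\lambda/m$.

Let $w$ consist of $m$ independent uses of this kernel. Lemma 3.1, applied to the constant sequences $X_i=X$ and $Y_i=Y$, shows that $w$ satisfies (3.1) with multiplier $\lambda$. ∎

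## 4. Necessary Conditions of Achievability

In this section a sensor is tested on two kinds of sources. Independent sources force it to release information slowly. Sources concentrated on a random codebook force it to release information quickly. The sensor cannot tell the two kinds apart, since on average both present it with the same i.i.d. input.

### 4.1. Pairs and Random Codebooks

Let $\omega$ be a symmetric law on $F\times F$, with $F\subset\mathcal X$ finite and with marginal $P$. A sequence is *drawn through $\omega$* if pairs $V_i$ are drawn i.i.d. from $\omega$, and $X_i$ is the coordinate of $V_i$ selected by an independent fair sign $\sigma_i$. Such a sequence is i.i.d. with law $P$.

**Lemma 4.1.** *Let $0<\theta<K(\Delta)$. There are a finite set $F$ and symmetric laws $\omega,\omega'$ on $F\times F$, with the same marginal, such that:*

1) $E_{\omega'}\Delta>\theta E_\omega\Delta>0$.

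2) *For every $m$ and every channel from $X^m$ to $Z$,*
$$I(X^m;Z|V'^m)\le I(X^m;Z|V^m),$$
*where $X^m$ is drawn through $\omega'$ on the left and through $\omega$ on the right.*

*Proof.* If $\theta<1$, take $\omega=\omega'$ uniform on $F\times F$ with $|F|=2$.

Otherwise, choose $F$ on which the compact convex set $\{f:\Delta\le f\le\theta\Delta\}$ of symmetric functions misses the cone of negative type. Strict separation gives symmetric off-diagonal weights $g$ such that
$$\sum gk\le0\ \text{ for all }k\text{ of negative type},\qquad\sum g^+\Delta>\theta\sum g^-\Delta.$$
Taking $k$ to be the discrete metric shows that $g^-\ne0$. Add diagonal masses to $g^-$ and $g^+$ to make their marginals equal, and normalize. This gives laws $\omega,\omega'$ that satisfy 1), with $E_{\omega'}k\le E_\omega k$ for all $k$ of negative type.

For $m=1$, the quantity $I(X;Z|V=(x,x'))$ is the Jensen–Shannon divergence between the output laws at $x$ and $x'$. This is of negative type [8], so 2) holds. Equivalently, $I(V;Z)\le I(V';Z)$ for every channel.

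For general $m$ we use the standard tensorization of such comparisons [13]. Couple $V_i$ and $V_i'$ conditionally independently given $X_i$. The variable $T=(V'^{\,i-1},V_{i+1},\dots,V_m)$ is independent of $(X_i,V_i,V'_i)$, and $(Z,T)$ is the output of a channel with input $X_i$. Therefore
$$I(T,V_i;Z)=I(T;Z)+I(V_i;Z,T)\le I(T;Z)+I(V'_i;Z,T)=I(T,V'_i;Z).$$
Replacing one coordinate at a time gives $I(V^m;Z)\le I(V'^m;Z)$, which is 2). ∎

The next lemma is related to channel resolvability [11]. Let $V=(V_1,\dots,V_n)$ be i.i.d. on a finite set, and let $\sigma$ be uniform on $\{\pm1\}^n$ and independent of $V$. Let $O$ be generated from $(\sigma,V)$ by any kernel, and put
$$\iota\triangleq\log\frac{dP_{O|\sigma,V}}{dP_{O|V}}(O).$$
Then $E\iota=I(\sigma;O|V)$. Also $P(\iota<-t)\le e^{-t}$, so $E\iota^-\le1$.

Now realize $\sigma$ as $\sigma(J)$. Here the codebook $\mathcal C=(\sigma(1),\dots,\sigma(M))$ consists of independent uniform words, $J$ is uniform on $\{1,\dots,M\}$, and $\mathcal C,J,V$ are independent. This does not change the law of $\iota$.

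**Lemma 4.2.**

1) $I(J;O|\mathcal C,V)\ge E\min\{\iota,\log M\}-\log2$.

2) *Let $S$ be a set of $\ell$ time indices, let $b(\cdot)$ take values in $[0,B]$, and let $\eta\in(0,1)$. Then*
$$\frac1\ell\sum_{i\in S}E\Big[b(V_i)\big(1-|E[\sigma_i|O,\mathcal C,V]|\big)\Big]\ge Eb(V_1)\,P(\iota\le\log M+2\log\eta)-B\varepsilon,$$
*where*
$$\varepsilon=\eta+\ell^{-1/2}+\big(\eta+2\sqrt{\ell^{-1}\log M}\big)^{1/2}.$$

*Proof.* Let $\Lambda_j$ be the likelihood ratio in the definition of $\iota$, evaluated at $\sigma(j)$, and let $\bar\Lambda=M^{-1}\sum_j\Lambda_j$.

1) Given $(J,\sigma(J),V,O)$, each $\Lambda_j$ with $j\ne J$ has mean one. By Jensen's inequality,
$$I(J;O|\mathcal C,V)=E\log(\Lambda_J/\bar\Lambda)\ge-E\log(e^{-\iota}+1/M),$$
and 1) follows.

2) The posterior probabilities of $J$ are $\pi_j=\Lambda_j/(M\bar\Lambda)$. The variable $\bar\Lambda$ is the density of the law of $(\mathcal C,V,O)$ with respect to $P_{\mathcal C}\otimes P_{V,O}$. Hence $P(\bar\Lambda<\eta)\le\eta$. For $G=\{j:\pi_j\le\eta\}$, it follows that
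$$E\pi(G)=P(\pi_J\le\eta)\ge P(e^\iota\le M\eta^2)-\eta.$$
Put $t_i=\sum_{j\in G}\pi_j\sigma_i(j)$. Then $1-|E[\sigma_i|O,\mathcal C,V]|\ge\pi(G)-|t_i|$, and
$$\frac1\ell\sum_{i\in S}t_i^2\le\eta+\Theta,\qquad\Theta\triangleq\max_{j\ne j'}\Big(\frac1\ell\sum_{i\in S}\sigma_i(j)\sigma_i(j')\Big)^+.$$
The sub-Gaussian maximal inequality gives $E\Theta\le2\sqrt{\ell^{-1}\log M}$. Finally, $\ell^{-1}\sum_{i\in S}b(V_i)$ differs from $Eb(V_1)$ by at most $B\ell^{-1/2}$ in $L^1$. These estimates, with the Cauchy–Schwarz inequality applied to the $t_i$, give 2). ∎

### 4.2. Sensors with Arbitrary Memory

**Theorem 4.3.** *Every achievable pair satisfies $(p-1)(q-1)\ge K(\Delta)$.*

*Proof.* Fix $0<\theta<K(\Delta)$, and take $F,\omega,\omega'$ from Lemma 4.1. Put
$$a=E_\omega\Delta,\qquad b=E_{\omega'}\Delta,\qquad B=\max_{F\times F}\Delta.$$
Let $W$ satisfy (2.2) for $n$ and $\lambda$. All estimates below are uniform in $W$.

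*Step 1: independent sources.* Fix $m\le n$, and draw $X^m$ through $\omega$. Put
$$I_m\triangleq I(X^m;Z^m|V^m)=I(\sigma^m;Z^m|V^m).$$
By causality, later inputs do not affect the law of $Z^m$, so we take them to be constant.

Each value of $V^m$ determines a source. A deterministic reconstruction shows that its causal RDF vanishes for $D>\sum_{i\le m}\Delta(V_i)$. Averaging (2.2) over $V^m$ gives
$$I_m+\lambda\sum_{i\le m}\delta(X_i|Z^m,V^m)\le p\lambda am.$$
Independence of the signs implies $\sum_iI(\sigma_i;Z^m|V^m)\le I_m\le p\lambda am$. By Pinsker's inequality,
$$\sum_{i\le m}E\big|E[\sigma_i|Z^m,V^m]\big|\le m\sqrt{2p\lambda a}.$$
By (2.1), the sum of the Bayes risks is therefore at least $m(a-B\sqrt{2p\lambda a})$. Consequently
$$I_m\le\lambda m\big[(p-1)a+B\sqrt{2p\lambda a}\big].\tag{4.1}$$

*Step 2: codebook sources.* Fix $M\ge2$ and $\lambda$. Draw $X^n$ through $\omega'$, using the signs $\sigma(J)$ of a random codebook. Each value of $(\mathcal C,V'^n)$ determines a source that selects uniformly among $M$ words $x(1),\dots,x(M)$. The reconstruction $Y^n=X^n$ gives $R^c(0)\le\log M$, so
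$$I_W+\lambda D_W\le q\log M.\tag{4.2}$$

With probability tending to one as $n\to\infty$,
$$\sum_i\Delta(x_i(j),x_i(j'))\ge bn/4\qquad\text{for all }j\ne j',$$
because each sum has mean $bn/2$. Suppose this holds. By (4.2), some estimate $Y^n$ based on $Z^n$ has expected total distortion at most $1+(q/\lambda)\log M$. Whenever its total distortion is below $bn/4$, the definition of $\Delta$ shows that $x(J)$ is the unique closest word.

By Markov's inequality, $J$ is thus decoded with error probability $O(1/n)$. Fano's inequality gives $I_W\ge\log M-o(1)$. Averaging (4.2), we obtain
$$\lambda\sum_{i\le n}\delta(X_i|Z^i,\mathcal C,V'^n)\le(q-1)\log M+o(1),\qquad n\to\infty.\tag{4.3}$$

*Step 3: comparison.* Fix $c>(p-1)a$, $\eta\in(0,1)$ and a positive integer $L$. Put $L'=\lfloor L/c\rfloor$ and $s=2\log(1/\eta)$. Take $\lambda=1/\ell$, with the integer $\ell$ so large that (4.1) gives $I_m\le cm/\ell$. Let $n\ge L'\ell$.

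For $1\le t\le L'$, let $\iota_t$ be the information density of Lemma 4.2 for $V=V'^n$ and $O=Z^{t\ell}$. Causality and Lemma 4.1 give $E\iota_t\le I_{t\ell}\le ct$. Hence $E\iota_t^+\le ct+1$.

On the block $(t-1)\ell<i\le t\ell$, the filter can do no better than an estimator that sees $Z^{t\ell}$. Apply (2.1) and Lemma 4.2 to each block, with $M=\lceil e^k\rceil$ and $1\le k\le L$. Since $k\le\log M\le k+1$, inequality (4.3) yields
$$(q-1)(k+1)+o(1)\ge\sum_{t=1}^{L'}\big[b\,P(\iota_t\le k-s)-B\varepsilon\big],$$
where $\varepsilon$ is evaluated with $L+1$ in place of $\log M$.

At most $\iota_t^++s$ positive integers $k$ satisfy $k<\iota_t+s$. Summing over $k$ therefore gives
$$(q-1)\frac{L(L+3)}2+o(1)\ge b\sum_{t=1}^{L'}(L-ct-1-s)-BLL'\varepsilon.$$
Let $n\to\infty$, and then $\ell\to\infty$, so that $\varepsilon\to\eta+\sqrt\eta$. Divide by $L^2$ and let $L\to\infty$. The result is
$$\frac{q-1}2\ge\frac b{2c}-\frac{B(\eta+\sqrt\eta)}c.$$
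Letting $\eta\to0$ and $c\downarrow(p-1)a$ gives $(p-1)(q-1)\ge b/a>\theta$. ∎

### 4.3. Memoryless Sensors

**Theorem 4.4.** *Let $\alpha=1$, let $(p,q)$ be achievable without memory, and let $F\subset\mathcal X$ be finite. There is a function $\beta:F\times F\to[0,p]$ such that the product $\beta d$ is of negative type on $F$ and*
$$\beta(x,x')(qu^2-1)+p(1-u)\ge1\qquad\text{for all }x\ne x'\text{ in }F,\ u\in(0,1).\tag{4.4}$$

*Proof.* Let $A_\lambda(x,x')$ be the Jensen–Shannon divergence between the sensor's output laws at $x$ and $x'$. Applying (2.2) with $n=1$ to the uniform source on $\{x,x'\}$ gives $A_\lambda\le p\lambda\Delta$. Choose a sequence $\lambda\to0$ along which $A_\lambda/(\lambda\Delta)$ converges for all distinct pairs in $F$, and call the limit $\beta$. Since $A_\lambda$ is of negative type [8] and $\Delta=d/2$, the product $\beta d$ is of negative type.

Fix $x\ne x'$, identify these points with $\pm1$, and fix $u\in(0,1)$. Let $X_i=\sigma_i\xi_i$, where the $\xi_i$ are i.i.d. signs of mean $u$. For a uniform word $\sigma$, put $A'_\lambda=I(\sigma_1;Z_1)$. The strong data processing inequality for the binary symmetric channel [1] states that $A'_\lambda\le u^2A_\lambda$.

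Now take $\sigma=\sigma(J)$ from a random codebook of size $M=\lceil e^{n(A'_\lambda+\lambda^2)}\rceil$. Each codebook determines a source. We average the terms of (2.2) over the codebook and let $n\to\infty$. In Lemma 4.2, take $V$ constant and $O=Z^n$, so that $\iota/n\to A'_\lambda$ in $L^1$.

*Information.* By Lemma 4.2,
$$I(X^n;Z^n|\mathcal C)=I(J;Z^n|\mathcal C)+n(A_\lambda-A'_\lambda)\ge nA_\lambda-o(n).$$

*Distortion.* Pinsker's inequality gives $E|E[\xi_i|Z_i,\sigma_i]-u|\le\sqrt{2A_\lambda}$. Conditioning first on $J$, we obtain
$$E\big|E[X_i|Z^n,\mathcal C]\big|\le E\big|E[\sigma_i|Z^n,\mathcal C]\big|+\sqrt{2A_\lambda}.$$
Apply Lemma 4.2 with $S=\{1,\dots,n\}$ and $\eta=\lambda<1$. The probability in that lemma tends to one, and $n^{-1}\log M\to A'_\lambda+\lambda^2=O(\lambda)$. By (2.1),
$$\liminf_n n^{-1}ED_W\ge\Delta(1-\varepsilon_\lambda),\qquad\text{where }\varepsilon_\lambda\to0\text{ as }\lambda\to0.$$

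*Causal RDF.* Consider the following causal reconstruction. It outputs $x$ during the first $\lceil\sqrt\lambda\,n\rceil$ steps, decodes $J$ from those source symbols, and then outputs the decoded word. Its rate is at most $\log M$.

The code used during the initial steps has limiting rate $O(\sqrt\lambda)$. For small $\lambda$, this is below the capacity of the channel $\sigma_i\mapsto X_i$. By Shannon's random coding theorem, the average decoding error tends to zero. The average distortion per symbol is therefore at most $\Delta(1-u+2\sqrt\lambda)+o(1)$.

Substitution into (2.2) gives
$$A_\lambda+\lambda\Delta(1-\varepsilon_\lambda)\le q(u^2A_\lambda+\lambda^2)+p\lambda\Delta(1-u+2\sqrt\lambda).$$
Divide by $\lambda\Delta$ and let $\lambda\to0$ along the chosen sequence. ∎

## 5. Realization of the Causal Rate Distortion Function up to Optimal Factors

**Theorem 5.1.** *For squared error on a separable Hilbert space, $(p,q)$ is achievable if and only if*
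$$\frac1p+\frac1q\le1.$$
*Every such pair is achieved by a memoryless white noise sensor. In particular, $C=C_0=2$.*

*Proof.* Combine Theorem 3.3 with Theorem 4.3, noting that $K(\Delta)=1$. ∎

**Theorem 5.2.** *Let $K=K(\rho)$.*

1) *The price is finite if and only if $K<\infty$, and*
$$1+\sqrt{K(\Delta)}\le C\le C_0\le K+\tfrac12+\sqrt{K+\tfrac14}.$$
*For $\rho=|x-y|^\alpha$ on $\mathbb R$, the price is finite if and only if $\alpha\le2$.*

2) *For the squared norm of a finite dimensional space at Banach–Mazur distance $\kappa$ from Euclidean space,*
$$\kappa+1\le C\le C_0\le\kappa+2\sqrt\kappa+4.$$

3) *For $\alpha=1$, the suprema of $C$ and of $C_0$ over all $N$-point metrics lie between $c_1\sqrt{\log N}$ and $801+20\sqrt{7+\log N}$, where $c_1>0$ is an absolute constant.*

*Proof.* 1) Use Theorems 3.3 and 4.3, together with $K(\Delta)\ge2^{1-\alpha}K$. On $\mathbb R$, the function $|x-y|^\alpha$ is of negative type for $\alpha\le2$ [17]. For $\alpha>2$, a map with $\|\phi(x)-\phi(y)\|^2\le K'|x-y|^\alpha$ and $K'<\infty$ has zero derivative. It is therefore constant, so $K=\infty$.

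2) A Lipschitz map from a finite dimensional space into a Hilbert space is differentiable almost everywhere [3]. The derivative of a bi-Lipschitz embedding is a linear embedding with the same bounds. Hence $K(\Delta)=K=\kappa^2$, and Theorems 3.3 and 4.3 apply.

3) For the upper bound, take $c=20/\sqrt{7+\log N}$ in Theorem 3.4.

For the lower bound, use the graph metric of a 3-regular expander, as in [14], adding one point if $N$ is odd. The spectral gap bounds the average over all pairs of any function of negative type by a constant times its average over edges. The average graph distance is of order $\log N$. Hence $K(\Delta)$ is at least of order $\log N$, and Theorem 4.3 applies. ∎

**Theorem 5.3.** *Let $\alpha=1$. Every pair achievable without memory satisfies*
$$\frac1p+\frac1{\sqrt q}\le1.$$
*If $d$ is of negative type, all such pairs are achieved by white noise sensors. Moreover $C_0\ge(3+\sqrt5)/2$, with equality if and only if $d$ is of negative type.*

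*Proof.* Necessity is (4.4) with $u=1/\sqrt q$. Sufficiency is Theorem 3.3 with $K(\rho)=1$. The boundary of the region meets the diagonal at $c_*=(3+\sqrt5)/2$.

It remains to show that $C_0=c_*$ implies negative type. Fix a finite set $F$. Apply Theorem 4.4 to a sequence of achievable pairs $(c,c)$ tending to $(c_*,c_*)$, and take a limit point $\beta$ of the resulting functions. Then $\beta d$ is of negative type on $F$, and (4.4) holds with $p=q=c_*$.

Equality holds in (4.4) at the interior point $u=c_*^{-1/2}$, so the derivative in $u$ vanishes there. This gives $\beta(x,x')=\sqrt{c_*}/2$ for all $x\ne x'$. Thus $d$ is of negative type on every finite set, and hence on $\mathcal X$. ∎

**Remark 5.4.** For metrics of negative type and sensors with memory, these results give only $2\le C\le(3+\sqrt5)/2$. The exact value is not determined here.

**Remark 5.5.** For squared error, rate and distortion can also be bounded separately. Suppose the designer knows only that $R^c_\mu(D)\le R$, with $R,D>0$. For white noise of gain $\gamma$, formula (3.2) and the chain rule give
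$$\gamma D_W\le I_W\le R+\gamma D.$$
If $1/p+1/q=1$, the gain $\gamma=(q-1)R/D$ therefore ensures $I_W\le qR$ and $D_W\le pD$ for every such source.

## 6. Relation to Smoothing

The constant $2$ is specific to filtering. Call $(p,q)$ *achievable for smoothing* if Definition 2.2 holds with $D_W$ replaced by $\sum_i\delta(X_i|Z^n)$, and with $W$ allowed to be any kernel, causal or not. The optimal sensor now randomizes its gain, using the exponential density familiar from the ski rental problem [12].

**Theorem 6.1.** *For squared error on a separable Hilbert space, $(p,q)$ is achievable for smoothing if and only if*
$$p\ge q\log\frac q{q-1}.$$
*The same holds with $R_\mu$ in place of $R^c_\mu$. In particular, the price is $e/(e-1)$.*

*Proof.* Put $a=\log\frac q{q-1}$. It suffices to prove sufficiency for $R_\mu$ and necessity for $R^c_\mu$.

*Sufficiency.* Draw $g$ once from the density $(q-1)e^g$ on $[0,a]$. Report $g$, and observe the source in white noise of gain $\lambda g$. Let $\Phi(\gamma)$ be the information $I(X^n;Z^n)$ at fixed gain $\gamma$. By (3.2), $\Phi'(\gamma)$ is the total smoothing error. The cost of the sensor is therefore
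$$(q-1)\int_0^ae^g\big[\Phi(\lambda g)+\lambda\Phi'(\lambda g)\big]dg=q\,\Phi(\lambda a).$$
For any reconstruction $Y^n$ of distortion at most $D$, formula (3.2) gives
$$\Phi(\gamma)=I(Y^n;Z^n)+I(X^n;Z^n|Y^n)\le I(X^n;Y^n)+\gamma D.$$
Hence the cost is at most $qR_\mu(D)+qa\lambda D$.

*Necessity.* Use two points at distance $2$, so that $\Delta=1$, and identify them with $\pm1$. For an integer $T\ge2$, take $n=T^2$ and $\lambda=1/T$. Let $\iota$ be the information density of the sensor under uniform input signs.

Step 1 of Theorem 4.3 with $m=n$ uses neither causality nor filtering. It gives $E\iota\le(p-1+o(1))T$. Since $E\iota^-\le1$, along a subsequence $\iota/T$ converges in law to a variable $G\ge0$ with $EG\le p-1$.

For $x>0$, use a random codebook of size $M=\lceil e^{xT}\rceil$ as the source. Its causal RDF at zero distortion is at most $xT+1$. Both parts of Lemma 4.2, with $S=\{1,\dots,n\}$ and $\eta=1/T$, give
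$$E\min\{\iota,xT\}-\log2+T\big[P(\iota\le xT-2\log T)-o(1)\big]\le q(xT+1).$$
Divide by $T$ and pass to the limit. With $h(x)\triangleq E\min\{G,x\}$, we obtain
$$h(x)+P(G<x)\le qx.$$
Since $h'(x)=1-P(G<x)$ almost everywhere, this reads $(e^{-x}h)'\ge e^{-x}(1-qx)$. Integration from $h(0)=0$ yields
$$h(x)\ge qx-(q-1)(e^x-1).$$
At $x=a$, it follows that $p-1\ge EG\ge h(a)\ge qa-1$. ∎

## References

[1] R. Ahlswede and P. Gács, *Spreading of sets in product spaces and hypercontraction of the Markov operator*, Ann. Probab., 4 (1976).

[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn, *Sketching and embedding are equivalent for norms*, SIAM J. Comput., 47 (2018).

[3] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, AMS, 2000.

[4] R. S. Bucy, *Distortion rate theory and filtering*, IEEE Trans. Inform. Theory, 28 (1982).

[5] M. S. Derpich and J. Østergaard, *Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources*, IEEE Trans. Inform. Theory, 58 (2012).

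[6] T. E. Duncan, *On the calculation of mutual information*, SIAM J. Appl. Math., 19 (1970).

[7] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci., 69 (2004).

[8] B. Fuglede and F. Topsøe, *Jensen–Shannon divergence and Hilbert space embedding*, in Proc. IEEE ISIT, 2004.

[9] A. K. Gorbunov and M. S. Pinsker, *Nonanticipatory and prognostic epsilon entropies and message generation rates*, Probl. Inform. Transm., 9 (1973).

[10] D. Guo, S. Shamai, and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005).

[11] T. S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Inform. Theory, 39 (1993).

[12] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, *Competitive randomized algorithms for nonuniform problems*, Algorithmica, 11 (1994).

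[13] J. Körner and K. Marton, *Comparison of two noisy channels*, in Topics in Information Theory, North-Holland, 1977.

[14] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995).

[15] A. No and T. Weissman, *Minimax filtering via relations between information and estimation*, arXiv:1301.5096.

[16] J. Østergaard and R. Zamir, *Incremental refinement using a Gaussian test channel*, arXiv:1105.4989.

[17] I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc., 44 (1938).

[18] P. A. Stavrou and C. D. Charalambous, *Causal rate distortion function and relations to filtering theory*, arXiv:1104.0862.

[19] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, *Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs*, IEEE Trans. Automat. Control, 62 (2017).

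[20] R. Zamir and M. Feder, *On universal quantization by randomized uniform/lattice quantizers*, IEEE Trans. Inform. Theory, 38 (1992).

[21] R. Zamir, Y. Kochman, and U. Erez, *Achieving the Gaussian rate-distortion function by prediction*, IEEE Trans. Inform. Theory, 54 (2008).

[22] J. Ziv, *On universal quantization*, IEEE Trans. Inform. Theory, 31 (1985).
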